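# A SHORT PROOF OF THE CORRECTED CONVERGENCE RATE FOR INTERACTION SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (1991) asserted that, on lattice designs with $2m>d$, interaction splines of smoothness $m$ in $d$ variables have expected prediction error $O(N^{-2m/(2m+1)})$. This assertion is false: it fails on equal-sided lattices as soon as the model contains a complete two-factor interaction. We give a short proof of the corrected bound $O(\{N^{-1}(\log N)^{s-1}\}^{2m/(2m+1)})$, for smoothing parameters of this same order, where $s$ is the largest number of penalized factors in a term of the model. The bound holds for every fixed design in the unit cube, and its proof uses no eigenvalues or influence matrix. On equal-sided lattices with $2m>d$, no linear estimator improves on it for all regression functions. We also determine exactly on which lattices the original rate is valid, and prove it there.

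*Key words and phrases.* Prediction mean squared error, tensor product Sobolev space, penalized least squares, fixed design.

## 1. Introduction

Suppose that we observe

$$y_i=f(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,N, \tag{1}$$

where the $\mathbf x_i$ are fixed points of $[0,1]^d$ and the errors are uncorrelated, with mean $0$ and common variance $\sigma^2>0$. For large $d$, accurate estimation of $f$ requires structure. Additive models [Stone (1985)] retain only main effects. Interaction splines [Barry (1986), Wahba (1986)] also retain selected interactions, taken from tensor products of Sobolev spaces of order $m$. We measure the error of an estimate $\hat f$ by

$$R_N=\frac1N\sum_{i=1}^N\big(\hat f(\mathbf x_i)-f(\mathbf x_i)\big)^2 .$$

Theorem 1 of Chen (1991) concerns the lattice design

$$\prod_{l=1}^d\{1/n_l,\,2/n_l,\dots,1\},\qquad N=n_1\cdots n_d. \tag{2}$$

It states that $ER_N=O(N^{-2m/(2m+1)})$ if $2m>d$ and the smoothing parameters are of order $N^{-2m/(2m+1)}$. **That theorem is false as stated, so it cannot be proved at its stated strength.** The last step of the published proof takes a multiple integral to be finite, whereas already in two variables

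$$\int_0^\infty\!\!\int_0^\infty\frac{dx_1\,dx_2}{\{1+(x_1x_2)^{2m}\}^2}=\int_0^\infty\frac{dx_2}{x_2}\int_0^\infty\frac{dz}{(1+z^{2m})^2}=\infty .$$

The missing factor is logarithmic, and the rate containing it is not new. Lin (2000) obtained it for random designs and for white noise. Dai and Chien (2017) obtained it for integrated error on lattices, with periodic $f$ and $m>3/2$. Kalogridis (2026) extended Lin's analysis to more general convex losses. The random-design proofs rest on spectral analysis and a linearization of the estimator. Chen's argument uses the influence matrix, Kronecker products, eigenvalue interlacing and the spline eigenvalue asymptotics of Utreras (1983).

In this article we prove the corrected bound for every fixed design and all $m$ and $d$ (Theorem 1). The proof needs only an explicit orthonormal basis, a comparison of the fitting criterion at $\hat f$ and at $f$, and one elementary sum. We then show that the logarithm is necessary (Theorem 2), and prove Chen's rate on exactly those lattices where it is true (Theorem 3). The proof of Theorem 1 is independent of these two results.

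The ingredients have precedents. The basis underlies the Bernoulli kernel of Craven and Wahba (1979). The comparison is the usual basic inequality [van de Geer (2000)], and the sum is bounded by the device of Rankin (1938). The closest method is the splitting of a kernel into a part of low rank and a small remainder. Vakili, Khezeli and Picheny (2021) use it to bound information gain over arbitrary designs. Janz, Akhavan and Tsybakov (2026, Theorem 1) use it to bound the effective dimension of Zhang (2005). We apply the splitting directly to the noise. This removes the matrix analysis and handles the unpenalized terms and the several smoothing parameters in the same step.

Section 2 sets up the model, Section 3 gives the rates, and Section 4 proves three elementary lemmas.

## 2. Interaction spline models

Fix integers $m,d\ge1$. Let $W$ be the Sobolev space of order $m$ on $[0,1]$, with

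$$\|g\|^2=\sum_{\mu=0}^{m-1}\Big(\int_0^1g^{(\mu)}\Big)^2+\int_0^1\big(g^{(m)}\big)^2 .$$

Define the normalized Bernoulli polynomials by $k_0=1$ and, for $\mu\ge1$, by $k_\mu'=k_{\mu-1}$ and $\int_0^1k_\mu=0$. Each $k_\mu$ with $\mu\geq1$ has a zero in $[0,1]$, so induction gives $|k_\mu|\le1$ there. The functions $k_0,\dots,k_{m-1}$ are orthonormal, and $W=W_0\oplus W_1\oplus W_2$ with

$$W_0=\operatorname{span}\{1\},\quad W_1=\operatorname{span}\{k_1,\dots,k_{m-1}\},\quad W_2=\Big\{g\in W:\int_0^1g^{(\mu)}=0,\ 0\le\mu<m\Big\}.$$

The functions

$$\psi_1=k_m,\qquad \psi_{2\nu}(x)=\frac{\sqrt2\cos2\pi\nu x}{(2\pi\nu)^m},\qquad \psi_{2\nu+1}(x)=\frac{\sqrt2\sin2\pi\nu x}{(2\pi\nu)^m},\qquad \nu\ge1,$$

lie in $W_2$. The map $g\mapsto g^{(m)}$ is an isometry from $W_2$ into $L^2[0,1]$, and it sends them to the trigonometric basis, up to signs and order. They therefore form an orthonormal basis of $W_2$. Since $\sqrt2(2\pi\nu)^{-m}\le(3\nu)^{-m}$ and $2\nu+1\le3\nu$, we have $|\psi_i|\le i^{-m}$ for all $i$.

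The Hilbert tensor product $\otimes^dW$ thus has an orthonormal basis of functions

$$\phi(\mathbf x)=\prod_{l\notin S}k_{\mu_l}(x_l)\prod_{l\in S}\psi_{i_l}(x_l),\qquad S\subset\{1,\dots,d\},\quad 0\le\mu_l<m,\quad i_l\ge1 .$$

Put $w(\phi)=\prod_{l\in S}i_l$, an empty product being $1$. Then

$$|\phi(\mathbf x)|\le w(\phi)^{-m}\qquad\text{on }[0,1]^d. \tag{3}$$

These bounds are square summable, so expansions in this basis converge uniformly and point evaluations are continuous. A *block* consists of the basis functions with given $S$ and given $\mu_l$. There are $(m+1)^d$ blocks.

The nonzero spaces $W_{\alpha_1}\otimes\cdots\otimes W_{\alpha_d}$ are the *fundamental subspaces*. Each is spanned by blocks having $S=\{l:\alpha_l=2\}$. An interaction spline model assumes that $f\in H$, where

$$H=H_0\oplus H_1\oplus\cdots\oplus H_p$$

is a sum of fundamental subspaces. Those with $S=\varnothing$ make up the polynomial space $H_0$. The others are grouped into $H_1,\dots,H_p$, with $p\geq 1$.

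Let $\mathcal S$ be the family of sets $S$ occurring in $H$, and put

$$s=\max_{S\in\mathcal S}|S| .$$

For a model built from complete main effects and interactions, that is, from tensor products of copies of $W_1\oplus W_2$, the number $s$ is the highest order of interaction. In particular, $s=1$ for additive models.

Write $(\mathbf u,\mathbf v)_N=N^{-1}\sum u_iv_i$ on $\mathbb R^N$, with norm $\|\cdot\|_N$. In such expressions a function stands for its vector of values at the design points. Given nonrandom $\lambda_1,\dots,\lambda_p>0$, the estimate $\hat f$ minimizes

$$\|\mathbf y-g\|_N^2+J(g),\qquad J(g)=\sum_{j=1}^p\lambda_j\|g_j\|^2, \tag{4}$$

over $g\in H$, where $g_j$ is the component of $g$ in $H_j$. If $g=\sum c_\phi\phi$, then $J(g)=\sum\lambda_\phi c_\phi^2$, where $\lambda_\phi=\lambda_j$ for $\phi\in H_j$, $j\geq 1$, and $\lambda_\phi=0$ for $\phi\in H_0$. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the least and greatest of $\lambda_1,\dots,\lambda_p$.

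Minimizing (4) amounts to projecting $(\mathbf y,0)$ orthogonally onto the space of pairs (values of $g$, $g-g_0$), with squared norm $\|\cdot\|_N^2+J$. This space is closed, being the graph of a bounded operator plus a finite-dimensional space. Hence a minimizer exists, and its fitted values are $A\mathbf y$ for a nonrandom matrix $A$. Only the lower bounds will use $A$.

## 3. Convergence rate

Throughout, $m$, $d$, $\sigma$ and the model are fixed. Let

$$\rho_N=\{N^{-1}(\log N)^{s-1}\}^{2m/(2m+1)} .$$

**THEOREM 1.** *Let the design points in $[0,1]^d$ be arbitrary. Suppose that $f\in H$ and $\lambda_{\min}\le1$, and put $t=\lambda_{\min}^{-1/(2m)}$. Then*

$$ER_N\le2\lambda_{\max}\|f\|^2+22(m+1)^d\,\frac{\sigma^2}{N}\,t\,(2+\log t)^{s-1}.$$

*In particular, $ER_N=O(\rho_N)$ if all $\lambda_j\asymp\rho_N$. For $s=1$ this is the rate $O(N^{-2m/(2m+1)})$.*

PROOF. The criterion (4) is no larger at $\hat f$ than at $f$. Expanding the square gives

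$$R_N+J(\hat f)\le J(f)+2(\boldsymbol\varepsilon,\hat f-f)_N. \tag{5}$$

Let $V$ be any nonrandom subspace of $\mathbb R^N$ containing the value vectors of $H_0$. Write $\boldsymbol\varepsilon=\boldsymbol\xi+\boldsymbol\eta$ with $\boldsymbol\xi\in V$ and $\boldsymbol\eta\perp V$. Let $\hat f=\sum c_\phi\phi$, and let $\sum'$ run over the basis functions of $H$ whose value vectors are not in $V$. Two uses of $2ab\le a^2+b^2$ give

$$2(\boldsymbol\xi,\hat f-f)_N\le\tfrac12R_N+2\|\boldsymbol\xi\|_N^2,$$

$$2(\boldsymbol\eta,\hat f)_N={\sum}'\,2c_\phi(\boldsymbol\eta,\phi)_N\le J(\hat f)+{\sum}'\,(\boldsymbol\eta,\phi)_N^2/\lambda_\phi .$$

Substituting in (5), the term $J(\hat f)$ cancels and leaves

$$\tfrac12R_N\le J(f)+2\|\boldsymbol\xi\|_N^2+{\sum}'\,(\boldsymbol\eta,\phi)_N^2/\lambda_\phi-2(\boldsymbol\eta,f)_N .$$

The last term has mean zero. Since $\boldsymbol\xi$ and $\boldsymbol\eta$ are orthogonal projections of $\boldsymbol\varepsilon$, we have $E\|\boldsymbol\xi\|_N^2=\sigma^2\dim V/N$ and $E(\boldsymbol\eta,\phi)_N^2\le\sigma^2\|\phi\|_N^2/N$. By (3), therefore,

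$$ER_N\le2\lambda_{\max}\|f\|^2+\frac{4\sigma^2}{N}\Big\{\dim V+{\sum}'\,\big(t/w(\phi)\big)^{2m}\Big\}. \tag{6}$$

Now let $V$ be spanned by the value vectors of the $\phi\in H$ with $w(\phi)\le t$. These include the basis of $H_0$. The quantity in braces is then at most

$$\sum_{\phi\in H}\min\{1,\,t^2/w(\phi)^2\}.$$

A block with $S=\varnothing$ contributes $1$ to this sum. By Lemma 1 below, any other block contributes at most $2et(2+\log t)^{s-1}$. There are at most $(m+1)^d$ blocks, and $8e<22$. This proves the inequality, and substituting $\lambda_j\asymp\rho_N$ gives the rate. □

We turn to lower bounds. A *linear estimator* has fitted values $A\mathbf y$, where $A$ is any nonrandom matrix not depending on $f$. Put

$$\tau=N^{1/(2m+1)},\qquad\text{so that}\qquad \tau^{-2m}=\tau/N=N^{-2m/(2m+1)} .$$

**THEOREM 2.** *Consider the lattices (2) with $n_1=\cdots=n_d=n\to\infty$, and suppose that $2m>d$.*

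(a) *If $\lambda_{\max}=O(\tau^{-2m})$, there is a $c>0$ such that, for all large $N$ and every $f\in H$,*

$$ER_N\ge c\,N^{-2m/(2m+1)}(\log N)^{s-1}.$$

(b) *No sequence of linear estimators has $ER_N=o(\rho_N)$ for every $f\in H$.*

PROOF. For $S\in\mathcal S$, let $D_S(t)$ count the integer vectors $(\nu_l)_{l\in S}$ with $1\le\nu_l\le n_l$ and $\prod\nu_l\le t$. Suppose that a linear estimator satisfies

$$\|g-Ag\|_N^2\le\beta\|g\|^2\qquad\text{for all }g\in H. \tag{7}$$

Lemma 2 below shows that then, on any lattice (2) and for every $f\in H$,

$$ER_N\ge\frac{\sigma^2}{4N}\,D_S\big(c_0\beta^{-1/(2m)}\big), \tag{8}$$

where $c_0>0$ depends only on $m$ and $d$. Choose $S$ with $|S|=s$. By Lemma 3(i),

$$D_S(t)\ge\tfrac12\,t\,(s^{-1}\log t)^{s-1},\qquad 1\le t\le n. \tag{9}$$

Note also that $\tau=o(n)$, because $2m>d$.

(a) Applied to noiseless data, (5) shows that the spline satisfies (7) with $\beta=\lambda_{\max}$. We may therefore take $\beta=C\tau^{-2m}$ for a constant $C$. Now (8) and (9) give the claim.

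(b) Suppose that such a sequence exists. The squared bias is at most the risk, so the continuous seminorms $g\mapsto\rho_N^{-1/2}\|g-Ag\|_N$ are bounded in $N$ at each $g\in H$. By the uniform boundedness principle, (7) holds with $\beta=C\rho_N$. Since $\rho_N^{-1/(2m)}=O(\tau)$, (8) and (9) give $ER_N\ge c\rho_N$ for large $N$. This is a contradiction. □

The worked example in Chen (1991), the full model with $m=d=2$, is thus already a counterexample. On square lattices with $\lambda_j=N^{-4/5}$, Theorems 1 and 2 give $ER_N\asymp N^{-4/5}\log N$ for every $f\in H$, even $f=0$. By part (b), no other nonrandom choice of smoothing parameters achieves $O(N^{-4/5})$ throughout $H$.

It remains to identify the cases in which the original rate is right. Let $n_S=\prod_{l\in S}n_l$. For $|S|\ge2$, let $n_S^*$ be the second largest of the $n_l$, $l\in S$, counted with multiplicity.

**THEOREM 3.** *Consider any sequence of lattices (2) with $N\to\infty$, and the condition*

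$$\min\{n_S^*,\,n_S/\tau\}=O(1)\qquad\text{for every }S\in\mathcal S\text{ with }|S|\ge2. \tag{10}$$

(a) *If (10) holds and all $\lambda_j\asymp\tau^{-2m}$, then $ER_N=O(N^{-2m/(2m+1)})$ for every $f\in H$.*

(b) *If (10) fails and $\lambda_{\max}=O(\tau^{-2m})$, then $\limsup N^{2m/(2m+1)}ER_N=\infty$ for every $f\in H$.*

PROOF. (a) Here $t\asymp\tau$ in (6), so it suffices to choose $V$ with the quantity in braces $O(\tau)$. Let $B\ge1$ bound the minima in (10), and treat each block of $H$ separately.

If $n_S\le B\tau$, put all value vectors of the block in $V$. They span at most $n_S$ dimensions. This case includes $H_0$.

Otherwise there is an $l_0\in S$ such that $n_l\le B$ for all other $l\in S$. Put in $V$ the value vectors with $i_{l_0}\le\tau$. They span at most $B^d\tau$ dimensions. Since $\sum_{i\ge1}i^{-2m}\le2$, the rest of the block contributes at most

$$2^{d-1}t^{2m}\sum_{i>\tau}i^{-2m}=O(\tau).$$

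(b) For some $S$, both $n_S^*$ and $n_S/\tau$ tend to infinity along a subsequence. By Lemma 3(ii), $D_S(c\tau)/\tau\to\infty$ along that subsequence for each fixed $c>0$. Apply (8) with $\beta=C\tau^{-2m}$, as in Theorem 2(a). □

On equal-sided lattices, (10) holds exactly when $s=1$ or $s(2m+1)\le d$. Under Chen's hypothesis $2m>d$, his rate therefore holds on these lattices only for $s=1$. For $s=1$, Theorem 1 gives that rate with neither the lattice nor the hypothesis.

## 4. Technical details

Only the first lemma is needed for Theorem 1.

**LEMMA 1.** *For $t\ge1$ and any integer $u\ge1$,*

$$\sum_{i_1,\dots,i_u\ge1}\min\Big\{1,\frac{t^2}{(i_1\cdots i_u)^2}\Big\}\le2et\,(2+\log t)^{u-1}.$$

PROOF. For $z>0$, let $F(z)=\sum_{i\ge1}\min\{1,z^2/i^2\}$. Then

$$F(z)\le\int_0^\infty\min\{1,z^2/x^2\}\,dx=2z\qquad\text{and}\qquad F(z)\le z^2\sum_{i\geq1} i^{-2}\le2z^2 .$$

Hence $F(z)\le2z^a$ for every $a\in(1,2]$. Summing over $i_1$ first, the sum in the lemma equals

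$$\sum_{i_2,\dots,i_u}F\Big(\frac t{i_2\cdots i_u}\Big)\le2t^a\Big(\sum_{i\ge1}i^{-a}\Big)^{u-1}\le2t^a\Big(1+\frac1{a-1}\Big)^{u-1}.$$

Take $a=1+1/(1+\log t)$, for which $t^a\le et$. □

**LEMMA 2.** *On any lattice (2), the bound (7) implies (8) for every $S\in\mathcal S$.*

PROOF. We use the functions $h_\nu(x)=\cos2\pi\nu x+\sin2\pi\nu x$ of Hartley (1942). For $\nu\ge1$ they lie in $W_2$, and $\|h_\nu\|=(2\pi\nu)^m$. The identity

$$h_\nu(x)h_\mu(x)=\cos2\pi(\nu-\mu)x+\sin2\pi(\nu+\mu)x$$

shows that $h_1,\dots,h_n$ are orthonormal under averaging over $\{1/n,\dots,1\}$. On the same points, $k_1(x)=x-\frac12$ has mean square $\frac1{12}+\frac1{6n^2}$.

Choose a fundamental subspace $W_{\alpha_1}\otimes\cdots\otimes W_{\alpha_d}$ of $H$ with $\{l:\alpha_l=2\}=S$. It contains the functions

$$g_{\boldsymbol\nu}(\mathbf x)=\prod_{l:\,\alpha_l=1}k_1(x_l)\prod_{l\in S}h_{\nu_l}(x_l),\qquad1\le\nu_l\le n_l .$$

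Their value vectors are mutually orthogonal, and

$$\|g_{\boldsymbol\nu}\|_N^2\ge12^{-d},\qquad\|g_{\boldsymbol\nu}\|^2\le(2\pi)^{2md}\Big(\prod_{l\in S}\nu_l\Big)^{2m}.$$

Define $c_0$ by $c_0^{2m}=\frac14\,12^{-d}(2\pi)^{-2md}$. If $\prod\nu_l\le c_0\beta^{-1/(2m)}$, then (7) gives $\|g_{\boldsymbol\nu}-Ag_{\boldsymbol\nu}\|_N\le\frac12\|g_{\boldsymbol\nu}\|_N$, and so $\|Ag_{\boldsymbol\nu}\|_N\ge\frac12\|g_{\boldsymbol\nu}\|_N$. By orthogonality,

$$\operatorname{tr}(A'A)\ge\sum_{\boldsymbol\nu}\frac{\|Ag_{\boldsymbol\nu}\|_N^2}{\|g_{\boldsymbol\nu}\|_N^2}\ge\tfrac14D_S\big(c_0\beta^{-1/(2m)}\big).$$

Finally, $ER_N=\|f-Af\|_N^2+\sigma^2\operatorname{tr}(A'A)/N$. □

**LEMMA 3.** *Let $u=|S|\geq1$.*

(i) *If $1\le t\le\min_{l\in S}n_l$, then $D_S(t)\ge\frac12t(u^{-1}\log t)^{u-1}$.*

(ii) *Let $u\ge2$ and let $K$ be a positive integer. If $n_S^*\ge2^K$, $t\ge2^K$ and $n_S\ge2^{K+2}t$, then $D_S(t)\ge Kt/4$.*

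PROOF. Label $S=\{1,\dots,u\}$ so that $n_1\ge n_2\ge\cdots\geq n_u$. We use $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

(i) For each choice of $\nu_2,\dots,\nu_u\le t^{1/u}$ there are at least $t/(2\nu_2\cdots\nu_u)$ admissible values of $\nu_1$. Sum over these choices, using $\sum_{\nu\le x}1/\nu\ge\log x$.

(ii) Put $b_l=\lfloor n_l/2^K\rfloor$ for $l=1,2$, and $b_l=n_l$ otherwise. Then

$$\prod b_l\ge n_S/4^{K+1}\ge t/2^K\ge1 .$$

Raising one positive integer factor by $1$ at most doubles a product. Starting from $(1,\dots,1)$, we can therefore find integers $1\le a_l\le b_l$ with

$$t/2^{K+1}<\prod a_l\le t/2^K .$$

For $j=1,\dots,K$, consider the positive integer vectors satisfying

$$2^{j-1}a_1<\nu_1\le2^ja_1,\qquad\nu_2\le2^{K-j}a_2,\qquad\nu_l\le a_l\quad(l\ge3).$$

These $K$ sets are disjoint, and all their members are counted by $D_S(t)$. Each set has $2^{K-1}\prod a_l>t/4$ members. □
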